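\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\QSL}{\mathsf{QSL}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\wand}{\mathbin{-\!\!\star}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Bell}{\mathrm{Bell}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\lab}{\mathsf{l}}
\newcommand{\rab}{\mathsf{r}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{Tight Bounds for Generic Entailment Reductions in Quantitative Separation Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Generic Entailment Reductions}
\institute{}
\maketitle

\begin{abstract}
Batz et al.\ reduce entailment in quantitative separation logic ($\QSL$) to entailment in separation logic ($\SL$). Their reduction is \emph{generic}: it uses only $\true$ and the atoms of the input, and it is correct whatever these atoms mean. For inputs with $p$ convex sums, products and separating conjunctions, they bound its blow-up by $2^{O(p^2)}$.

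We show that the optimal query size of a generic reduction, counted in distinct subformulae, is $\Theta(2^{2p/3})$ in the worst case over inputs of size at most $2^{p/6}$. The lower bound is unconditional and allows any number of adaptive queries with all connectives of $\SL$. It uses specially constructed heap predicates. For generic reductions whose queries contain no negation and no magic wand, the optimal number of queries is $\Theta(2^{p/2})$. Finally, generic threshold formulae can be written as syntax trees with blow-up $3\cdot 2^p$, and without negation and magic wand they need size $2^{p-O(\sqrt p)}$.
\end{abstract}

\section{Introduction}

\emph{Separation logic} ($\SL$)~\cite{IO01,Rey02} describes heaps by means of two spatial connectives, the separating conjunction $\star$ and the magic wand $\wand$. Its atoms vary with the application, and many entailment solvers are tailored to particular families of heap predicates.

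\emph{Quantitative separation logic} ($\QSL$)~\cite{BKKMN19} replaces truth values by numbers in order to reason about probabilistic pointer programs. For its probability-valued fragment, Batz, Fesefeldt, Jansen, Katoen, Ke{\ss}ler, Matheja and Noll~\cite{Batz22} translate an entailment $f\models g$ into finitely many $\SL$ entailments. These compare \emph{threshold formulae}, which express that a $\QSL$ formula has value at least $\alpha$. The translation never inspects an atom and adds no atom other than $\true$. This genericity makes it applicable to every family of predicates.

The cost depends on the number $p$ of convex sums, products and separating conjunctions. The bounds in~\cite{Batz22} are $2^{O(p)}$ entailments, each larger than the input by a factor $2^{O(p^2)}$. No lower bound is given there.

This paper determines how far a generic reduction can improve on these bounds. An exponential blow-up is unavoidable, even for a reduction with unlimited time and arbitrarily many calls to an $\SL$ solver. If equal subformulae are stored only once, the optimal exponent is $2p/3$.

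\paragraph{Contributions.} Table~\ref{tab:results} compares our bounds with the earlier ones.
\begin{itemize}
\item We construct a $\QSL$ entailment of size $O(p)$ and two interpretations of its atoms. The entailment holds under exactly one of them, yet they agree on every $\SL$ entailment over these atoms with fewer than $2^{2p/3}/26$ distinct spatial subformulae.
\item We give a generic reduction that matches this bound up to a constant factor on inputs of size at most $2^{p/6}$.
\item We show that queries still need size $2^{p/3-o(p)}$, as syntax trees, if they may also use $\emp$ and equalities, provided each spatial subformula has $o(p/\log p)$ free variables.
\item For \emph{positive} target formulae, which contain neither $\neg$ nor $\wand$, we also determine the exponents of the number of queries and of the syntax-tree size of generic threshold formulae.
\end{itemize}
The lower bounds use predicates built for the purpose. They make no claim about reductions designed for one fixed family of atoms, such as that of symbolic heaps.

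\begin{table}[t]
\centering
\caption{Generic reductions on inputs of size $m$. The lower bounds hold for infinitely many $p$ with $m=O(p)$. Those marked $\dagger$ assume positive target formulae.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline\hline
Measure & Batz et al. & Upper bound & Lower bound\\
\hline
Distinct subformulae & $m\,2^{O(p^2)}$ & $O(2^{2p/3}+m\,2^{p/2})$ & $2^{2p/3}/26$\\
Number of queries & $2^{p+1}$ & $2^{p/2+1}$ & $2^{p/2}-1\ \dagger$\\
Threshold formula size & $3m\,2^{(p+1)^2}$ & $3m\,2^{p}$ & $2^{p-O(\sqrt p)}\ \dagger$\\
\hline\hline
\end{tabular}
\end{table}

\paragraph{Outline.} Section~\ref{sec:prelim} defines the logics and generic reductions. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the main lower bound. Section~\ref{sec:positive} treats positive formulae. Related work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}. The longer inductions are carried out in the appendix.

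\section{Separation Logics and Generic Reductions}\label{sec:prelim}

\subsection{Formulae}

We work in the setting of~\cite{Batz22}. There are countably infinitely many values, and infinitely many of them are locations. A \emph{record} is a tuple of values of a fixed positive length. A \emph{state} $(s,h)$ consists of a stack $s$, which maps variables to values, and a heap $h$, which maps finitely many locations to records. The union of heaps with disjoint domains is written $h_1\star h_2$.

An \emph{interpretation} assigns a set of states to each atom. The atom $\true$ always holds. $\SL$ formulae are built from atoms with $\neg,\wedge,\vee,\exists,\forall,\star,\wand$. The formula $\varphi\star\psi$ holds on $h$ if $h=h_1\star h_2$ with $\varphi$ true on $h_1$ and $\psi$ true on $h_2$. The formula $\varphi\wand\psi$ holds on $h$ if $\psi$ holds on $h\star h'$ for every disjoint $h'$ satisfying $\varphi$. A formula is \emph{spatial} if its outermost connective is $\star$ or $\wand$. It is \emph{positive} if it contains neither $\neg$ nor $\wand$.

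$\QSL$ formulae denote maps from states to $[0,1]$. Their grammar is
\begin{align*}
f\ \to\ & [\psi]\ \mid\ [\pi]\cdot f+[\neg\pi]\cdot f\ \mid\ q\cdot f+(1-q)\cdot f\ \mid\ f\cdot f\ \mid\ 1-f\\
&\mid\ f\max f\ \mid\ f\min f\ \mid\ \sup x\colon f\ \mid\ \inf x\colon f\ \mid\ f\star f\ \mid\ [\psi]\wand f .
\end{align*}
Here $\psi,\pi$ are atoms, $\pi$ must be interpreted independently of the heap, and $q\in[0,1]$ is rational. The formula $[\psi]$ is the indicator function of $\psi$. Arithmetic is pointwise, and the quantifiers range over values. Finally,
\begin{align*}
(f\star g)(s,h)&=\max\{f(s,h_1)\cdot g(s,h_2)\mid h=h_1\star h_2\},\\
([\psi]\wand f)(s,h)&=\inf\{f(s,h\star h')\mid h'\text{ disjoint from }h,\ (s,h')\models\psi\},
\end{align*}
where $\inf\emptyset=1$. The entailment $f\models g$ means that $f\le g$ on all states. A convex combination of $r$ indicators abbreviates $r-1$ nested binary convex sums.

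We write $|f|$ and $|\varphi|$ for the size of the syntax tree, with atoms of size one. Convex sums, products and separating conjunctions are the \emph{arithmetic} constructs, and $|f|_p$ is their number in $f$. We use one result from~\cite{Batz22}.

\begin{proposition}[{\cite[Theorems 3 and 6, Lemma 4]{Batz22}}]\label{prop:val}
From the syntax of $f$ one can compute a set $\Val[f]$ of at most $2^{|f|_p+1}$ rationals in $[0,1]$ that contains $0$, $1$ and every value of $f$ under every interpretation.
\end{proposition}

\subsection{Generic Reductions}

\begin{definition}
A \emph{generic reduction} is a deterministic algorithm that receives $\QSL$ formulae $f,g$. It may ask queries of the form ``does $\varphi\models\psi$ hold?'', where $\varphi,\psi$ are $\SL$ formulae over $\true$ and the atoms of $f$ and $g$. For every interpretation, if the queries are answered according to that interpretation, it must halt and correctly report whether $f\models g$.

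A \emph{generic threshold formula} for $f$ and $\alpha$ is an $\SL$ formula over $\true$ and the atoms of $f$ that, under every interpretation, holds exactly where $f\ge\alpha$.\hfill$\triangle$
\end{definition}

Queries may depend on earlier answers, and running time is not restricted. The reduction of~\cite[Theorem 5]{Batz22} is generic. For an entailment $f\models g$ we put $p=|f|_p+|g|_p$.

\section{Smaller Generic Reductions}\label{sec:upper}

We define threshold formulae $\tau_\alpha(u)$ for $\alpha\in\Val[u]$. Any other threshold in $[0,1]$ is first rounded up to the next element of $\Val[u]$, which does not change its meaning. For non-arithmetic constructs we keep the clauses of~\cite[Table 6]{Batz22}:
\begin{itemize}
\item $\tau_0([\psi])=\tau_0(1-u)=\true$.
\item For $\alpha>0$, $\tau_\alpha([\psi])=\psi$ and $\tau_\alpha(1-u)=\neg\tau_\delta(u)$, where $\delta$ is the least element of $\Val[u]$ that exceeds $1-\alpha$.
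\item A Boolean choice becomes $(\pi\wedge\tau_\alpha(u_1))\vee(\neg\pi\wedge\tau_\alpha(u_2))$.
\item The constructs $\max,\min,\sup,\inf,\wand$ become $\vee,\wedge,\exists,\forall,\wand$, and $\alpha$ is passed on to their quantitative arguments.
\end{itemize}

Now let $u$ be arithmetic with arguments $u_1,u_2$. Write $\beta\odot\gamma$ for $q\beta+(1-q)\gamma$ if $u$ is a convex sum, and for $\beta\gamma$ otherwise. Write $\bullet$ for $\star$ if $u=u_1\star u_2$, and for $\wedge$ otherwise. Let $\mathrm{Min}_\alpha$ consist of the componentwise minimal pairs $(\beta,\gamma)\in\Val[u_1]\times\Val[u_2]$ with $\beta\odot\gamma\ge\alpha$. Since $\odot$ is monotone, $u\ge\alpha$ is expressed by
\begin{equation}\label{eq:tau}
\tau_\alpha(u)=\bigvee_{(\beta,\gamma)\in\mathrm{Min}_\alpha}\tau_\beta(u_1)\bullet\tau_\gamma(u_2).
\end{equation}
Each component of a minimal pair determines the other, so
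\begin{equation}\label{eq:min}
|\mathrm{Min}_\alpha|\le\min\{2^{|u_1|_p+1},\,2^{|u_2|_p+1}\}.
\end{equation}

A \emph{shared variant} treats all required thresholds of $u$ together. Let $A_u$ be their set and put $P_u=\bigcup_{\alpha\in A_u}\mathrm{Min}_\alpha$. Sort $P_u$ by non-increasing $\beta\odot\gamma$. For $\alpha\in A_u$, use the left-nested disjunction over the initial segment with $\beta\odot\gamma\ge\alpha$. This contains the disjuncts of~\eqref{eq:tau}, and every further disjunct also implies $u\ge\alpha$. All these formulae together add at most $2|P_u|$ distinct subformulae. The sets $A_{u_1},A_{u_2}$ are the projections of $P_u$.

Finally, $f\models g$ holds iff $\tau_\alpha(f)\models\tau_\alpha(g)$ for all $\alpha\in\Val[f]$. Among thresholds that round to the same element of $\Val[g]$, only the least needs checking. This leaves at most $\min\{|\Val[f]|,|\Val[g]|\}$ queries. Counting yields:

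\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] For all $f$ and rational $\alpha\in[0,1]$ one can compute a generic threshold formula of size at most $3|f|\cdot2^{|f|_p}$.
\item[(b)] There is a generic reduction that asks at most $2^{p/2+1}$ queries, which together have $O\bigl(2^{2p/3}+(|f|+|g|)\,2^{p/2}\bigr)$ distinct subformulae.
\end{enumerate}
If the input contains no Boolean choice, no $1-u$ and no $\wand$, all formulae produced are positive.
\end{theorem}
\begin{proof}
Part (a) uses~\eqref{eq:tau} and part (b) the shared variant. The counts are in Appendix~\ref{app:upper}.\qed
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Fix $n\ge1$, and let $N=2^n$ and $[N]=\{0,\dots,N-1\}$.

\subsection{Idea and Key Observations}

\emph{Observation 1.} About $n$ convex sums turn $n$ atoms into an $n$-bit number. With about $3n$ arithmetic constructs, $\QSL$ can therefore read a number $a$ from a heap and numbers $b,c$ from the two parts of a split, and demand that $b+c\le a$ for all splits.

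\medskip\noindent
\emph{Observation 2.} Suppose that the heaps with number $a$ have exactly the splits $(b,c)$ with $b+c\le a$. A classical separating conjunction asks whether some split lies in a product set. Adding a split with $b+c=a+1$ changes the answer only if $(b,c)$ is the least corner of this product. A magic wand behaves similarly. There are $\Theta(N^2)=\Theta(2^{2p/3})$ ways to add a violating split, and each spatial subformula notices at most two.

\medskip
The difficulty is to realize this picture with heaps. A formula could remove cells, or add some as scratch memory, and so carry information about $a$ into the parts. We prevent this by secret sharing: each number can be read only when a prescribed set of cells is entirely present. Moreover, a heap with many informative splits has many other splits, whose parts contain several informative subheaps at once. We add decoys that make these splits useless.

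\subsection{Heaps as Labelled Cubes}

Let $M=N^2$. A \emph{gadget} is a triple $(j,b,c)\in\{0,\dots,M+1\}\times[N]\times[N]$, and $j$ is its \emph{level}. Each gadget has two \emph{slots}. Let $I$ be the set of all slots, and identify the cube $\Lambda=\{0,1\}^I$ with a set of locations.

Each slot $i$ has two opposite \emph{facets}, $\{z\mid z_i=0\}$ and $\{z\mid z_i=1\}$. Two facets are disjoint only if they are opposite. Let $\Gamma$ be the group of \emph{symmetries} of $\Lambda$, generated by permuting and flipping coordinates. Facets will carry labels from
\[
\Sigma=\{\circ\}\cup\{\lab_b\mid b\in[N]\}\cup\{\rab_c\mid c\in[N]\}.
\]

\begin{definition}
A \emph{world} is a $\Gamma$-invariant set of pairs $(\lambda,a)$, where $\lambda$ labels all facets and $a\in[N]$. A \emph{universe} is a sequence $\W=(W_\omega)_{\omega\in\mathbb N}$ of worlds. We call the indices $\omega$ \emph{names}.

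A \emph{core} $\kappa=(D,\nu,\lambda,\mu)$ consists of a domain $D\subseteq\Lambda$, names $\nu\colon D\to\mathbb N$, a labelling $\lambda$ of the facets contained in $D$, and a \emph{mark} $\mu\in[N]\cup\{\bot\}$. It is \emph{admissible} in $\W$ if $\mu=\bot$, or if $D=\Lambda$, $\nu$ has a constant value $\omega$, and $(\lambda,\mu)\in W_\omega$.\hfill$\triangle$
\end{definition}

The restriction $\kappa|D'$ to $D'\subseteq D$ restricts $\nu$ and $\lambda$. It keeps the mark if $D'=\Lambda$, and has mark $\bot$ otherwise. If $D$ is the disjoint union of $D_1$ and $D_2$, we say that $\kappa$ \emph{splits} into $\kappa|D_1$ and $\kappa|D_2$.

To encode cores in heaps, give $\Sigma$ and $[N]\cup\{\bot\}$ the structure of cyclic groups. Fix a surjection from records onto
\[
\mathbb N\times\Sigma^{\text{facets}}\times([N]\cup\{\bot\}).
\]
Thus each cell holds a name, one share for each facet, and a share of the mark. Given $\W$, the \emph{core of a heap} $h$ is defined as follows.
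\begin{itemize}
\item Its domain is $D=\dom(h)\cap\Lambda$, and its names are those stored in $h$.
\item The label of a facet $F\subseteq D$ is the sum of the $F$-shares of the cells in $F$.
\item The mark is the sum of the mark shares in $\Lambda$, provided that $D=\Lambda$ and that this gives an admissible core. Otherwise it is $\bot$.
\end{itemize}
The \emph{junk} of $h$ is the number of its cells outside $\Lambda$.

Let $\mathfrak A_n$ consist of $\true$ and the following atoms, where $0\le i<n$. Each universe interprets them through the core of the heap, independently of the stack.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\qquad}l}
$L$ & $D$ is a facet with a label $\lab_b$\\
$L_i$ & $D$ is a facet with a label $\lab_b$, and bit $i$ of $b$ is $1$\\
$R,\ R_i$ & likewise for labels $\rab_c$\\
$U$ & $\mu=\bot$\\
$A_i$ & $\mu=\bot$, or bit $i$ of $\mu$ is $1$\\
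$O$ & $|D|=1$
\end{tabular}
\end{center}

An \emph{extended formula} is an $\SL$ formula over $\mathfrak A_n$, the empty-heap atom $\emp$ and equalities $x=y$, the last two with their usual meaning. Let $e(\chi)$ be the number of occurrences of $\emp$ in $\chi$.

\begin{lemma}\label{lem:cores}
Fix a universe and an extended formula $\chi$.
\begin{enumerate}
\item[(a)] If the core of $h$ is a restriction of an admissible core $\kappa$, then $h$ extends to a heap with core $\kappa$ and any prescribed amount of additional junk.
\item[(b)] The truth of $\chi$ in $(s,h)$ depends only on $s$, the core $\kappa$ of $h$ and its junk $t$. Moreover:
\begin{itemize}
\item $(s,\kappa,t)\models\chi_1\star\chi_2$ iff $\kappa$ splits into some $\kappa_1,\kappa_2$ and $t$ into some $t_1+t_2$ with $(s,\kappa_i,t_i)\models\chi_i$ for $i=1,2$;
\item $(s,\kappa,t)\not\models\chi_1\wand\chi_2$ iff some admissible $\kappa'$ splits into $\kappa$ and some $\kappa_1$ such that, for some $t_1$, $(s,\kappa_1,t_1)\models\chi_1$ and $(s,\kappa',t+t_1)\not\models\chi_2$.
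\end{itemize}
\item[(c)] Truth is preserved by applying a symmetry to $\kappa$, and by permuting the names in $\kappa$ and in the universe simultaneously.
\item[(d)] Truth depends on $s$ only through the equalities among the free variables of $\chi$, and on $t$ only through $\min\{t,e(\chi)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a choice of shares, and the rest is by induction on $\chi$. See Appendix~\ref{app:cores}.\qed
\end{proof}

\subsection{The Hard Entailments}

Separating conjunction multiplies values, so we use a large offset to make it add. Let $Q=N^2$, $Z=(Q+N-1)^2$ and $Z'=Z-(Q^2+QN-1)$. Note that $Z'=Q(N-2)+(N-1)^2+1>0$. Define the convex combinations
\begin{gather*}
f_L=\frac{Q[L]+\sum_i2^i[L_i]}{Q+N-1},\qquad
f_R=\frac{Q[R]+\sum_i2^i[R_i]}{Q+N-1},\\
g_0=\frac{(Q^2+Q-1)[\true]+\sum_iQ\,2^i[A_i]+Z'[U]}{Z}.
\end{gather*}
With $q=\frac12-\frac1{2Z}$, put
\begin{align*}
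f_0&=f_L\star f_R, & u_0&=\tfrac12(1-f_0)+\tfrac12g_0,\\
f_1&=[O]\min\,([\true]\wand u_0), & g_1&=q\,[\true]+(1-q)(1-[\true]).
\end{align*}
These formulae have size $O(n)$, and their constants have $O(n)$ bits. The entailment $f_0\models g_0$ has $p=3n+2$, and $f_1\models g_1$ has $p=3n+4$.

A pair $(\lambda,a)$ is \emph{violating} if the two facets of some slot have labels $\lab_b$ and $\rab_c$ with $b+c>a$. A core is violating if $\mu\ne\bot$ and $(\lambda,\mu)$ is violating.

\begin{lemma}\label{lem:values}
In every universe, $u_0\le q$ on heaps with a violating core, and $u_0\ge\frac12$ on all other heaps. The entailment $f_0\models g_0$ holds iff no world contains a violating pair. The entailment $f_1\models g_1$ holds iff every world contains one.
\end{lemma}
\begin{proof}
If $\mu=\bot$, then $g_0=1$. If $\mu=a\in[N]$, then $Zg_0=Q^2+Q(a+1)-1$. In this case $Zf_0$ is the maximum of $0$ and the numbers
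\[
(Q+b)(Q+c)=Q^2+Q(b+c)+bc
\]
for the slots labelled $\lab_b,\rab_c$. Since $0\le bc<Q$, we get $f_0\le g_0$ on non-violating cores and $f_0\ge g_0+1/Z$ on violating ones. This proves the first two claims, because every admissible core belongs to a heap by Lemma~\ref{lem:cores}(a).

Next, $g_1$ is the constant $q$, and $f_1=0$ unless the heap has exactly one cell in $\Lambda$. Let $\omega$ be the name of that cell. Then $f_1\le q$ iff some extension has a violating core. By Lemma~\ref{lem:cores}(a), this happens iff $W_\omega$ contains a violating pair.\qed
\end{proof}

\subsection{Hiding a Violation}

A gadget $(j,b,c)$ will be in one of three states, ordered $\mathit{low}<\mathit{on}<\mathit{high}$. The state fixes the labels of the facets of its slots:
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
state & first slot & second slot\\
\hline
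\textit{low} & $\lab_b,\ \lab_b$ & $\circ,\ \circ$\\
\textit{on} & $\lab_b,\ \rab_c$ & $\circ,\ \circ$\\
\textit{high} & $\lab_b,\ \circ$ & $\circ,\ \rab_c$\\
\hline
\end{tabular}
\end{center}
Only the state \textit{on} contributes to $f_0$. The other two are the decoys.

A \emph{gadget core} has domain $\Lambda$, constant name $0$, and a labelling given by states of the gadgets. We write $K\preceq K'$ if each gadget has a state in $K'$ at least as high as in $K$. A split of a gadget core is \emph{trivial} if one part is empty, a \emph{facet split} if the parts are opposite facets, and \emph{skew} otherwise.

\begin{lemma}\label{lem:skew}
If $K\preceq K'$ and $K$ has a skew split into $\kappa_1,\kappa_2$, then $K'$ has a skew split into $\gamma\kappa_1,\gamma\kappa_2$ for some $\gamma\in\Gamma$.
\end{lemma}
\begin{proof}
Let $D_1,D_2$ be the domains of the parts. If both contained a facet, these facets would be opposite and the split would be a facet split. So assume that $D_2$ contains none, and pick $z\in D_2$. Every facet contained in $D_1$ misses $z$. Each slot has exactly one facet that misses $z$.

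Consider a gadget whose state is strictly higher in $K'$. In $K$, its two facets that miss $z$ have labels $\lab_b,\circ$, or, if it is \textit{on}, possibly $\rab_c,\circ$. By the table, every higher state offers the same two labels on facets of two different slots. We map the former facets to the latter by flipping and possibly exchanging the two coordinates of the gadget.

Doing this for all such gadgets gives $\gamma\in\Gamma$ such that, whenever $z\notin F$, the label of $F$ in $K$ is the label of $\gamma F$ in $K'$. Both parts have mark $\bot$. Hence $\gamma(K|D_i)=K'|\gamma D_i$ for $i=1,2$.\qed
\end{proof}

For $1\le j\le M$ and $a\in[N]$, let $K_{j,a}$ be the following gadget core with mark $a$. Gadgets of level below $j$ are \textit{high}, and those of level above $j$ are \textit{low}. A gadget $(j,b,c)$ is \textit{on} if $b+c\le a$ and \textit{low} otherwise. The \emph{base world} consists of the pairs $(\lambda,\mu)$ of all $K_{j,a}$ and their images under $\Gamma$. It contains no violating pair.

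A \emph{defect} is a gadget $(j,b,c)$ with $1\le j<M$ and $1\le b+c\le N$. Given a defect, put $a=b+c-1$, and let $K^+$ result from $K_{j,a}$ by switching this gadget \textit{on}. Then $K^+$ is violating, and
\begin{equation}\label{eq:sandwich}
K_{j,a}\ \preceq\ K^+\ \preceq\ K_{j+1,a}.
\end{equation}
Adding the pair $(\lambda,\mu)$ of $K^+$ and its images to the base world gives the \emph{defective world} of $(j,b,c)$.

The \emph{weight} of a finite set $\Phi$ of extended formulae is
\[
w(\Phi)=\sum_{\theta}\Bell(k_\theta)\,(e(\chi_1)+1)\,(e(\chi_2)+1).
\]
The sum ranges over the distinct spatial subformulae $\theta$ of $\Phi$. Here $\chi_1,\chi_2$ are the arguments of $\theta$, $k_\theta$ is its number of free variables, and $\Bell(k)$ is the number of partitions of a $k$-element set. Over $\mathfrak A_n$ alone, the weight is just the number of distinct spatial subformulae.

\begin{lemma}\label{lem:hide}
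Let $\W$ be a universe in which $W_0$ is the base world, and let $w(\Phi)<N^2/4$. Then there is a defect $(j,b,c)$ with the following property. Let $a=b+c-1$, and let $\W'$ result from $\W$ by replacing $W_0$ with the defective world. For all subformulae $\chi$ of $\Phi$ and all $s,t$:
\begin{enumerate}
\item[(i)] if $\kappa$ is admissible in $\W$, then $(s,\kappa,t)\models_{\W'}\chi$ iff $(s,\kappa,t)\models_\W\chi$;
\item[(ii)] $(s,K^+,t)\models_{\W'}\chi$ iff $(s,K_{j,a},t)\models_\W\chi$ iff $(s,K_{j+1,a},t)\models_\W\chi$.
\end{enumerate}
In particular, $\W$ and $\W'$ agree on all entailments between members of $\Phi$.
\end{lemma}
\begin{proof}
We choose $(b,c)$ so that facet splits do not reveal the defect, choose $j$ so that skew splits do not, and use induction on $\chi$. See Appendix~\ref{app:hide}.\qed
\end{proof}

Let $\W^0$ be the universe in which every world is the base world. In $\W^-$, let $W_0$ be the base world and let $W_1,W_2,\dots$ run cyclically through all defective worlds. Let $\W^+$ result from $\W^-$ by replacing $W_0$ with a fixed defective world. Every defective world then occurs infinitely often. Hence any other choice for $W_0$ among the defective worlds gives the same universe up to a permutation of names. We arrive at our main result.

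\begin{theorem}\label{thm:lower}
Let $n\ge1$, and let $\varphi,\psi$ range over extended formulae.
\begin{enumerate}
\item[(a)] The entailment $f_1\models g_1$ holds in $\W^+$ and fails in $\W^-$. The two universes agree on every entailment $\varphi\models\psi$ with $w(\{\varphi,\psi\})<4^{n-1}$.
\item[(b)] In $\W^0$, the formulae queried by any generic reduction on input $f_0,g_0$ form a set of weight at least $4^{n-1}$, even if extended formulae are allowed.
\item[(c)] Suppose that in $\W^+$, for at least one stack, $\varphi$ holds on exactly the heaps with $u_0\ge\frac12$. Then $w(\{\varphi\})\ge4^{n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The first claim follows from Lemma~\ref{lem:values}. For the second, apply Lemma~\ref{lem:hide} to $\W^-$ and $\{\varphi,\psi\}$. The resulting $\W'$ is $\W^+$ up to a permutation of names, so Lemma~\ref{lem:cores}(c) applies.

(b) Otherwise, apply Lemma~\ref{lem:hide} to $\W^0$ and the set of queried formulae. The reduction receives the same answers in $\W'$. But $f_0\models g_0$ holds in $\W^0$ and fails in $\W'$.

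(c) Otherwise, apply Lemma~\ref{lem:hide} to $\W^-$ and $\{\varphi\}$. In $\W'$, and for every stack, $\varphi$ does not distinguish the violating core $K^+$ from the non-violating core $K_{j,a}$. After permuting names, this contradicts Lemma~\ref{lem:values}.\qed
\end{proof}

Part (b) concerns an entailment built from convex sums and a single separating conjunction, and bounds all queries together. Part (a) shows that, with two more arithmetic constructs and one magic wand, no number of small queries can replace a large one.

\subsection{From Weight to Size}

\begin{corollary}\label{cor:main}
Let $p=3n+4$, and run a generic reduction on $f_1,g_1$ in $\W^+$.
\begin{enumerate}
\item[(a)] Some query has at least $4^{n-1}\ge2^{2p/3}/26$ distinct spatial subformulae.
\item[(b)] If queries may also use equalities, with at most $k$ free variables in each spatial subformula, then some query has at least $4^{n-1}/\Bell(k)$ distinct spatial subformulae.
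\item[(c)] If, in addition, they may use $\emp$, then some query has syntax-tree size at least $2^n/\sqrt{8\,\Bell(k)}$.
\end{enumerate}
For $k=o(p/\log p)$, the last two bounds are $2^{2p/3-o(p)}$ and $2^{p/3-o(p)}$.
\end{corollary}
\begin{proof}
Some query has weight at least $4^{n-1}$, since otherwise the run in $\W^-$ would be the same. This gives (a) and (b).

For (c), let the query have $m$ occurrences of atoms. A spatial node with $m_1$ and $m_2$ atom occurrences in its arguments contributes at most $4\,\Bell(k)\,m_1m_2$ to the weight. Two atom occurrences have at most one lowest common ancestor, so the products $m_1m_2$ sum to at most $m^2/2$. Hence $2\,\Bell(k)\,m^2\ge4^{n-1}$. The last sentence follows from $\Bell(k)\le k^k$ for $k\ge1$.\qed
\end{proof}

Together, Corollary~\ref{cor:main}(a) and Theorem~\ref{thm:upper}(b) give the bound $\Theta(2^{2p/3})$ for inputs of size at most $2^{p/6}$ with at most $p$ arithmetic constructs. For quantifier-free formulae, a succinctness gap remains when points-to atoms are available too.

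\begin{corollary}
Assume that some value is not a location. Let $\varphi$ be a quantifier-free $\SL$ formula over $\mathfrak A_n$, $\emp$, and equalities and points-to atoms between variables. If $\varphi$ expresses $u_0\ge\frac12$ in $\W^+$, then $|\varphi|\ge2^n/\sqrt8$.
\end{corollary}
\begin{proof}
Let the stack map every variable to the same non-location. For this stack, we may replace equalities by $\true$ and points-to atoms by $\neg\true$. The number of atom occurrences is unchanged. Apply Theorem~\ref{thm:lower}(c) and the preceding count with $k=0$.\qed
\end{proof}

\begin{remark}
Some limit on $k$ is needed in Corollary~\ref{cor:main}. Equalities $x_i=z$ and $y_i=z$ among $2n+1$ existentially quantified variables can hold the bits of $b$ and $c$. One separating conjunction then checks both numbers, and a propositional formula of polynomial size compares $b+c$ with the mark.\hfill$\triangle$
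\end{remark}

\section{Positive Target Formulae}\label{sec:positive}

Many decidable fragments of $\SL$ lack general negation and the magic wand~\cite[Table 8]{Batz22}. Without these connectives, the other two exponents in Theorem~\ref{thm:upper} are optimal as well. Again let $N=2^n$. For atoms $B_0,\dots,B_{n-1}$ we write $f_B=\sum_i2^i[B_i]/(N-1)$.

\subsection{The Number of Queries}

With negation, non-adaptive queries that must all hold can be merged into one. Without it, they cannot. Consider
\[
f_2=[E]\min\,(f_B\star[\true]),\qquad g_2=f_C\star[\true],
\]
so that $|f_2|_p=|g_2|_p=n$.

\begin{theorem}
Under some interpretation, every generic reduction with positive queries asks at least $2^n-1=2^{p/2}-1$ queries on input $f_2,g_2$.
\end{theorem}
\begin{proof}
Fix distinct locations $\ell_0,\dots,\ell_{2N-1}$ and a surjection from records onto $\{0,\dots,2N-2\}$. On heaps without $\ell_0$, all atoms except $\true$ fail. For other heaps $h$, let $k(h)$ be the number stored at $\ell_0$. Let $r(h)\le2N-1$ be maximal with $\ell_0,\dots,\ell_{r(h)}\in\dom(h)$, and call $h$ \emph{complete} if $r(h)=2N-1$.

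If $r(h)=2j-1\le k(h)$, the atoms $B_i$ spell $j$ in binary. If $r(h)=2j\le k(h)$, the atoms $C_i$ do. Otherwise these atoms fail. Under the interpretation $J_0$, the atom $E$ holds on the complete heaps with even $k(h)$. For each of the $N-1$ odd numbers $k<2N-2$, let $J_k$ make $E$ true also on the complete heaps with $k(h)=k$.

On a complete heap,
\[
f_B\star[\true]=\frac{\lceil k(h)/2\rceil}{N-1},\qquad g_2=\frac{\lfloor k(h)/2\rfloor}{N-1}.
\]
So $f_2\models g_2$ holds under $J_0$ and fails under each $J_k$. It suffices to show that a positive query $\varphi\models\psi$ distinguishes $J_0$ from at most one $J_k$.

A positive formula inspects only subheaps. Hence its truth under $J_0$ and $J_k$ can differ only on complete heaps with $k(h)=k$. Moreover, it cannot distinguish two such heaps, because the atoms ignore all other locations and all other contents. Let $h_k$ be one with domain $\{\ell_0,\dots,\ell_{2N-1}\}$.

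If the query fails under $J_0$, then a fixed counterexample remains one under all but at most one $J_k$. So let it hold under $J_0$, and suppose that it fails under $J_k$ and $J_{k'}$ with $k<k'$. Then $h_k$ and $h_{k'}$ are counterexamples. Along the sequence
\[
(J_k,h_k),\quad(J_0,h_{k+1}),\quad(J_{k'},h_{k'}),
\]
the set of atoms true on the subheap with any given domain only grows. So positive formulae stay true along it. Thus $\varphi$ holds at the second pair, hence so does $\psi$, and therefore $\psi$ holds at the third. This is a contradiction.\qed
\end{proof}

\subsection{The Size of Threshold Formulae}

We now sum $n$ numbers along a descending sequence of subheaps. For atoms $G,H,P_0,\dots,P_{n-1}$ and $2\le i\le n$, define
\[
u_1=[G]\min f_P,\qquad
u_i=[G]\min\Bigl(\tfrac1i\,f_P+\tfrac{i-1}i\,([H]\star u_{i-1})\Bigr).
\]
Then $p=|u_n|_p=n^2+n-2$ and $|u_n|=O(p)$.

\begin{theorem}\label{thm:tree}
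For some $\alpha$, every positive generic threshold formula for $u_n$ and $\alpha$ has syntax-tree size at least $2^{n^2-n}/n=2^{p-O(\sqrt p)}$.
\end{theorem}
\begin{proof}
By induction on $i$, such a formula has at least as many atom occurrences as there are suitable sequences of numbers with a given sum. See Appendix~\ref{app:tree}.\qed
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Quantitative entailments.}
The closest work is~\cite{Batz22}. Section~\ref{sec:upper} refines its construction, and Theorem~\ref{thm:upper} improves its Theorems~6 and~7. We know of no earlier lower bound for reductions from $\QSL$ to $\SL$. Ascari and D'Osualdo~\cite{AD26} automate entailment in a logic where separation means probabilistic independence, and report exponential growth of their SMT encoding.

\paragraph{Many-valued logics.}
Translating one truth value at a time is a familiar method. Badia, Caicedo and Noguera~\cite{BCN22} use it for finitely-valued modal logics. Almagor, Boker and Kupferman~\cite{ABK16} study a quantitative temporal logic whose formulae likewise take exponentially many values.

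\paragraph{Succinctness.}
Showing that each subformula notices only few modifications of a model is an established technique. It appears for modal logic in~\cite[Section 9]{BCI25} and for the calculus of relations in~\cite{UN26}. Observation~2 is an instance of it. What we add is its realization over heaps, where arbitrary splits and extensions must be controlled, and the resulting exact exponent.

Theorem~\ref{thm:tree} follows the tradition of formula-size games~\cite{AI03} and their modal applications~\cite{FHIK13}; see also~\cite{BKS24}. The bound on the number of queries counts alternations along a chain, as in Markov's work on negations~\cite{Mar58}. Using an independent additive sharing for each authorized set is standard in secret sharing~\cite{BL88}. The bound on counting junk in Lemma~\ref{lem:cores}(d) is the argument of Calcagno, Yang and O'Hearn~\cite{CYO01}.

\section{Discussion and Conclusion}\label{sec:conclusion}

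The quadratic exponent in the reduction of Batz et al.\ can be removed, but the exponential blow-up is inherent in its genericity. With shared subformulae the exponent is $2p/3$, because a separating conjunction relates three heaps and each of them can account for a third of the arithmetic. A smaller reduction has to use knowledge of the atoms, or further atoms of its own.

Two gaps remain. For generic threshold formulae with negation and magic wand, we only place the exponent of the syntax-tree size between $2p/3$ and $p$. For queries that may use $\emp$, our exponential bound concerns syntax trees. We do not know whether it extends to distinct subformulae, with which exponentially many cells can be counted.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Part (a).} We prove $|\tau_\alpha(u)|\le3|u|\,2^{|u|_p}$ by induction on $u$. A non-arithmetic clause uses each argument at most once and adds at most three times as many nodes as the construct itself has. For arithmetic $u$ we have $|u|_p=|u_1|_p+|u_2|_p+1$. By~\eqref{eq:min},
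\begin{align*}
|\tau_\alpha(u)|&\le2^{|u_2|_p+1}\cdot3|u_1|\,2^{|u_1|_p}+2^{|u_1|_p+1}\cdot3|u_2|\,2^{|u_2|_p}+2\cdot2^{|u|_p}\\
&\le3|u|\,2^{|u|_p}.
\end{align*}

\noindent
\emph{Part (b).} The number of queries is at most $\min\{2^{|f|_p+1},2^{|g|_p+1}\}\le2^{p/2+1}$. For each occurrence $u$ of a subformula in $f$ or $g$, let $A_u\subseteq\Val[u]$ be its set of required thresholds. We claim that
\[
|A_u|\le2^{p-|u|_p+1}.
\]
For $f$ and $g$ this follows from the number of queries. An argument of a non-arithmetic construct requires at most as many thresholds as the construct does. For arithmetic $u$, \eqref{eq:min} gives
\[
|A_{u_1}|\le|A_u|\,2^{|u_2|_p+1}\le2^{p-|u_1|_p+1},
\]
and symmetrically for $u_2$. This proves the claim. Since also $|A_u|\le2^{|u|_p+1}$, we get $|A_u|\le2^{p/2+1}$. So each non-arithmetic occurrence contributes $O(2^{p/2})$ distinct subformulae.

For arithmetic $u$, put
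\[
x_u=p-|u|_p+1,\qquad y_u=|u_1|_p+1,\qquad z_u=|u_2|_p+1.
\]
These numbers sum to $p+2$. Let $m_u$ be their maximum. The claim, \eqref{eq:min} and $P_u\subseteq\Val[u_1]\times\Val[u_2]$ yield
\[
|P_u|\le\min\{2^{x_u+y_u},2^{x_u+z_u},2^{y_u+z_u}\}=2^{p+2-m_u}\le2^{2(p+2)/3}.
\]
Distinct arithmetic occurrences $u,u'$ satisfy $m_u+m_{u'}\ge p+2$. Indeed, if they are disjoint, then $x_u+x_{u'}\ge p+2$. If $u'$ lies in $u_1$, then $y_u+x_{u'}\ge p+2$, and the other nested cases are symmetric. Hence all arithmetic occurrences except at most one have $m_u\ge(p+2)/2$, and so $|P_u|\le2^{p/2+1}$. Summing over all occurrences gives the bound.\qed

\section{Proof of Lemma~\ref{lem:cores}}\label{app:cores}

\emph{Part (a).} Let $\kappa=(D,\nu,\lambda,\mu)$, and let $h$ have core $\kappa|D_1$. Allocate the cells of $D\setminus D_1$ with the names given by $\nu$. Every facet $F\subseteq D$ that is not contained in $D_1$ has a new cell. Choose the $F$-shares of the new cells so that the sum over $F$ is $\lambda(F)$. If $D=\Lambda\ne D_1$, choose the mark shares in the same way so that their sum is $\mu$. These choices concern different components and do not interfere. As $\kappa$ is admissible, the resulting core is $\kappa$. Finally, add junk at unused locations outside $\Lambda$.

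\medskip\noindent
\emph{Part (b).} We use induction on $\chi$. Atoms, Boolean connectives and quantifiers are immediate. The core of a subheap is the corresponding restriction of the core of the heap. So the splits of $h$ induce exactly the splits of $\kappa$ and $t$, which gives the clause for $\star$. Every extension of $h$ has an admissible core that restricts to $\kappa$. By (a), every such core arises from an extension, with any amount of additional junk. This gives the clause for $\wand$.

\medskip\noindent
\emph{Part (c).} Both operations are bijections on cores that preserve admissibility, splitting and atoms. The claim follows from (b) by induction.

\medskip\noindent
\emph{Part (d).} Only equalities depend on the stack. Thus composing $s$ with a permutation of the values preserves truth, which proves the first claim.

For the second, we show by induction that $\chi$ does not distinguish junk $t,t'\ge e(\chi)$. The only case that is not immediate from (b) is $\chi_1\star\chi_2$. Let $e_i=e(\chi_i)$ and $t=t_1+t_2$. If $t_1<e_1$, split $t'$ as $t_1+(t'-t_1)$, and proceed symmetrically if $t_2<e_2$. Otherwise split it as $e_1+(t'-e_1)$. In each case the resulting parts satisfy $\min\{t_i',e_i\}=\min\{t_i,e_i\}$.\qed

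\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Call a core \emph{old} if it is admissible in $\W$. Old cores are admissible in $\W'$, and the only other admissible cores in $\W'$ are the images of $K^+$ under $\Gamma$.

\paragraph{Tests.}
Let $\theta$ be a spatial subformula of $\Phi$ with arguments $\chi_1,\chi_2$. A stack $s$ and numbers $t_1,t_2$ determine a \emph{test} $(X,Y)$ of $\theta$. The set $X$ consists of the old cores $\kappa$ with $(s,\kappa,t_1)\models_\W\chi_1$. If $\theta=\chi_1\star\chi_2$, we speak of a \emph{star test}, and $Y$ consists of the old cores with $(s,\kappa,t_2)\models_\W\chi_2$. If $\theta=\chi_1\wand\chi_2$, we speak of a \emph{wand test}, and $Y$ consists of the old cores with $(s,\kappa,t_2)\not\models_\W\chi_2$.

By Lemma~\ref{lem:cores}(d), there are at most $w(\Phi)$ tests in total. By Lemma~\ref{lem:cores}(c), all sets $X,Y$ are $\Gamma$-invariant. The cores with constant name $0$ whose domain is a facet with label $\sigma$ form one orbit. We write $\sigma\in X$ if this orbit lies in $X$.

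\paragraph{Choice of $b$ and $c$.}
For a set $X$ occurring in a test, define, where the sets are nonempty,
\begin{gather*}
b(X)=\min\{b'\mid\lab_{b'}\in X\},\qquad c(X)=\min\{c'\mid\rab_{c'}\in X\},\\
a(X)=\max\{a'\mid K_{j',a'}\in X\text{ for some }j'\}.
\end{gather*}
The \emph{critical pairs} of a star test are
\[
(b(X),c(Y))\quad\text{and}\quad(b(Y),c(X)),
\]
and those of a wand test are
\[
(a(Y)+1-c(X),\ c(X))\quad\text{and}\quad(b(X),\ a(Y)+1-b(X)),
\]
as far as they are defined. There are fewer than $N^2/2$ critical pairs. The number of $(b,c)\in[N]^2$ with $1\le b+c\le N$ is $N(N+1)/2+N-2\ge N^2/2$. Choose one that is not critical, and put $a=b+c-1$.

\paragraph{Choice of $j$.}
For a star test $(X,Y)$, consider the statement ``$K_{j,a}$ has a skew split in $X\times Y$''. By Lemma~\ref{lem:skew} and $K_{j,a}\preceq K_{j+1,a}$, it is monotone in $j$. So it changes between $j$ and $j+1$ for at most one $j$. There are fewer than $N^2/4<M-1$ tests. Hence we can choose $1\le j<M$ such that it changes for no star test.

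\paragraph{Facet splits.}
In every $K_{j',a'}$, level $0$ is \textit{high} and level $M+1$ is \textit{low}. So the label pairs on its slots are exactly
\begin{itemize}
\item $(\circ,\circ)$, $(\lab_{b'},\lab_{b'})$, $(\lab_{b'},\circ)$ and $(\circ,\rab_{c'})$ for all $b',c'$, and
\item $(\lab_{b'},\rab_{c'})$ for $b'+c'\le a'$.
\end{itemize}
This list does not depend on $j'$. The core $K^+$ has the pairs of $K_{j,a}$ and the single further pair $(\lab_b,\rab_c)$.

\medskip
We now prove (i) and (ii) together by induction on $\chi$, for all $s$ and $t$. Atoms depend only on $(s,\kappa,t)$, and the three cores in (ii) have the same domain and mark. Boolean connectives and quantifiers follow directly from the induction hypothesis.

\medskip\noindent
\emph{The case $\chi=\chi_1\star\chi_2$.} The parts of an old core are old, so (i) follows from the hypothesis. For (ii), fix $t=t_1+t_2$ and let $(X,Y)$ be the test for $s,t_1,t_2$. We show for each kind of split that either all three cores have a witnessing split of this kind, or none has.

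For trivial splits, this is hypothesis (ii) for the whole core and (i) for the empty core. The parts of any other split have mark $\bot$ and are therefore old. By hypothesis (i), such a split is a witness, in either universe, iff it lies in $X\times Y$.

A skew split in $X\times Y$ passes from $K_{j,a}$ to $K^+$ and from $K^+$ to $K_{j+1,a}$, by~\eqref{eq:sandwich} and Lemma~\ref{lem:skew}. It passes back to $K_{j,a}$ by the choice of $j$.

For facet splits, only the additional pair of $K^+$ needs attention. Suppose that $\lab_b\in X$ and $\rab_c\in Y$. Then $b(X)\le b$ and $c(Y)\le c$. One of these inequalities is strict, as $(b,c)$ is not critical. So $b(X)+c(Y)\le a$, and $K_{j,a}$ and $K_{j+1,a}$ also have a facet split in $X\times Y$. The case $\rab_c\in X$, $\lab_b\in Y$ is symmetric.

\medskip\noindent
\emph{The case $\chi=\chi_1\wand\chi_2$.} We use the clause of Lemma~\ref{lem:cores}(b). If $\kappa$ has domain $\Lambda$, then necessarily $\kappa'=\kappa$ and $\kappa_1$ is empty. So the hypothesis gives (ii), and it gives (i) for such cores.

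Now let $\kappa$ have a smaller domain. By hypothesis (i), a counterexample $(\kappa',\kappa_1,t_1)$ with old $\kappa'$ is valid in $\W$ iff it is valid in $\W'$. It remains to take a counterexample in $\W'$ whose $\kappa'$ is not old, and to show that $(s,\kappa,t)\not\models_\W\chi$. By Lemma~\ref{lem:cores}(c), we may assume that $\kappa'=K^+$, and it suffices to refute $\chi$ at some image of $\kappa$ under $\Gamma$.

Let $(X,Y)$ be the test for $s$, $t_1$ and $t+t_1$. By hypothesis (ii), both $K_{j,a}$ and $K_{j+1,a}$ lie in $Y$. If $\kappa$ is empty, then $\kappa_1=K^+$. Hypothesis (ii) then gives $K_{j,a}\in X$, so $\kappa'=\kappa_1=K_{j,a}$ is a counterexample in $\W$. Otherwise $\kappa_1$ is old, so $\kappa_1\in X$, and there are four possibilities.
\begin{enumerate}
\item The split is skew. By Lemma~\ref{lem:skew}, $K_{j+1,a}\in Y$ splits into $\gamma\kappa$ and $\gamma\kappa_1\in X$. This refutes $\chi$ at $\gamma\kappa$.
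\item It is a facet split whose label pair also occurs in $K_{j,a}$. Then $K_{j,a}\in Y$ splits into an image of $\kappa$ and a member of $X$.
\item It is a facet split, $\kappa$ has label $\lab_b$, and $\rab_c\in X$. Then
\[
b+c(X)\ \le\ b+c\ =\ a+1\ \le\ a(Y)+1 .
\]
Equality throughout would make $(b,c)$ critical. So $b+c(X)\le a(Y)$. Choose $j'$ with $K_{j',a(Y)}\in Y$. This core has a facet split with labels $\lab_b$ and $\rab_{c(X)}\in X$, which refutes $\chi$ at an image of $\kappa$.
\item It is a facet split, $\kappa$ has label $\rab_c$, and $\lab_b\in X$. This is symmetric to the previous case and uses the other critical pair.
\end{enumerate}
This completes the induction.

Finally, let $\varphi,\psi\in\Phi$. By (i), an old core refutes $\varphi\models\psi$ in $\W$ iff it does so in $\W'$. If an image of $K^+$ refutes it in $\W'$, then $K_{j,a}$ refutes it in $\W$, by (ii). Since all admissible cores belong to heaps, with any amount of junk, the two universes agree on $\varphi\models\psi$.\qed

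\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

A \emph{structure} is a nonempty finite set $X$ in which each nonempty subset \emph{carries} some, possibly none, of the atoms $G,H,P_0,\dots,P_{n-1}$. Identify $X$ with a set of locations, and let an atom hold on a heap iff the domain of the heap carries it. Positive formulae and the $u_i$ can then be evaluated on $X$ and on its subsets. Each nonempty subset is again a structure. Quantifiers have no effect, so we delete them. By induction, a positive formula that holds on the empty set holds on every set.

Put $v_i=i(N-1)\,u_i$. If $X$ does not carry $G$, then $v_i(X)=0$. Otherwise, let $a$ be the number spelled by the atoms $P_k$ on $X$. Then $v_1(X)=a$ and, with $\max\emptyset=0$,
\[
v_i(X)=a+\max\{v_{i-1}(Y)\mid Y\subseteq X,\ X\setminus Y\text{ carries }H\}.
\]

For $a_1,\dots,a_i\in[N]$ with $a_1\ge1$, the \emph{chain} $(a_1,\dots,a_i)$ is the following structure on $X_i=\{1,\dots,i\}$. Each $X_k$ with $k\le i$ carries $G$ and the atoms spelling $a_k$. Each $\{k\}$ with $k\ge2$ carries $H$. No other subset carries an atom. The value of $v_i$ on the chain is its sum $a_1+\dots+a_i$.

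Call a chain of length $i$ \emph{tight} for $\chi$ if it satisfies $\chi$ and minimizes $v_i$ among all structures that satisfy $\chi$.

\begin{lemma}\label{lem:tight}
For positive $\chi$ and each $i$, the number of tight chains of length $i$ is at most the number of atom occurrences in $\chi$.
\end{lemma}
\begin{proof}
We use induction on $i$. All tight chains of length $i$ have the same sum. This settles $i=1$, and for $i>1$ it shows that deleting $a_i$ is injective on tight chains.

Call an occurrence of $\star$ in $\chi$ \emph{outer} if it is not below another one. The arguments of outer occurrences are disjoint subtrees. It therefore suffices to show that, if $(a_1,\dots,a_i)$ is tight for $\chi$, then $(a_1,\dots,a_{i-1})$ is tight for one of these arguments. Suppose that it is not, and let $r=a_1+\dots+a_{i-1}\ge1$.

Let $\theta$ be an outer occurrence that holds on the chain. Choose a witnessing split into $Y$ and $Y'$ with $1\in Y$, and modify the parts as follows.
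\begin{itemize}
\item If $Y'$ is empty, replace it by a one-element structure without atoms.
\item If $Y=X_{i-1}$, replace it by a structure with $v_{i-1}<r$ that satisfies the same argument of $\theta$. One exists by our supposition.
\end{itemize}
Let $S_\theta$ be the disjoint union of the two resulting structures, with no atoms on subsets that meet both. Then $S_\theta$ satisfies $\theta$ and carries no atom itself. Moreover:
\begin{quote}
$(*)$\quad $S_\theta$ has no split into a set carrying $H$ and a set with $v_{i-1}\ge r$.
\end{quote}
Indeed, both sets would carry atoms, so they would be the two summands. Since $Y'$ does not carry $G$, it would have to carry $H$, with $v_{i-1}(Y)\ge r$. So $Y$ was not replaced and carries $G$. But in the chain, the only set that carries $G$ and whose complement carries $H$ is $X_{i-1}$, which is always replaced.

Let $X$ be the Cartesian product of these $S_\theta$, or a single point if there are none. The preimage in $X$ of a nonempty proper subset of a factor carries the atoms of that subset. The set $X$ carries the atoms of $X_i$. No other set carries an atom.

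Taking preimages preserves splits and true atoms, so every $\theta$ under consideration holds on $X$. The formula $\chi$ is a monotone Boolean combination of atoms and outer occurrences. Hence it holds on $X$.

On the other hand, preimages of nonempty proper subsets of different factors are neither disjoint nor nested. By induction on $k$, each such preimage therefore has the same value $v_k$ as the subset it comes from. For the same reason, every split of $X$ into two sets that carry atoms comes from a split of one factor. By $(*)$, $v_i(X)<a_i+r$. This contradicts the tightness of the chain.\qed
\end{proof}

There are $(N-1)N^{n-1}$ chains of length $n$, and their sums lie between $1$ and $n(N-1)$. So at least $N^{n-1}/n$ of them have the same sum $d$. Let $\alpha=d/(n(N-1))$. All these chains are tight for every positive generic threshold formula for $u_n$ and $\alpha$. By Lemma~\ref{lem:tight}, such a formula has at least $N^{n-1}/n=2^{n^2-n}/n$ atom occurrences.\qed

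\end{document}
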